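# The Value of a Round of Feedback in Parallel Distributed Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bayes testing between two distinct, mutually absolutely continuous distributions is studied for $n$ sensors with i.i.d. observations, each sending one $m$-ary message. The messages are collected in $r$ rounds, and the quantizers of a round may depend on all earlier messages. Such feedback is known to leave the error exponent $\rho$ unchanged. Under a nondegeneracy condition on the Chernoff-optimal quantizer, the minimum error probability is shown to equal
$$e^{-n\rho}\,[1+a(n^{1/r}-1)]^{-r/2}$$
within constant factors that depend on neither $n$ nor $r$. Here $a\ge1$ is a ratio of two curvatures. If the log-likelihood ratio also has a smooth positive density, then $a>1$. Feedback then divides the error probability by a power of $n$, and order $\log^2 n$ rounds are necessary and sufficient to obtain the whole gain within a constant factor. The condition is verified for binary quantization of a signal in Gaussian noise at every signal-to-noise ratio. With no nondegeneracy or moment condition, the error probability is at least of order $(cr/\sqrt n)^re^{-n\rho}$ for $r\le\sqrt n$. An example with binary messages shows that only the constant $c$ can be improved.

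**Index Terms**—Distributed detection, feedback, rounds of interaction, quantization, large deviations, exact asymptotics.

## I. INTRODUCTION

In a parallel detection network, $n$ sensors observe i.i.d. data whose distribution is either $P$ or $Q$. Each reduces its observation to one of $m$ messages, and a fusion center decides between the two hypotheses. When the quantizers are fixed in advance, the performance of large networks is well understood. Tsitsiklis [1] showed that identical quantizers attain the best Bayes error exponent $\rho$. Chen and Papamarcou [2] observed that equal exponents can conceal an unbounded ratio of error probabilities, and proved that this does not happen here. The best system and the best identical-quantizer system both have error probability of order $n^{-1/2}e^{-n\rho}$.

An example in [2, Appendix B] suggests a further question. There the best quantizer for the last sensor depends on the posterior probability produced by the other messages. A parallel system must commit to a quantizer before that posterior is known. If the fusion center collects the messages in rounds, however, it can retune the remaining sensors between rounds. How much is gained in this way, and how many rounds are needed?

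At the level of exponents, nothing is gained. Results of this kind were obtained by Shalaby and Papamarcou [3] for Neyman–Pearson testing, and by Tay [4] for several architectures under both criteria. Hayashi [5] and Nitinawarat, Atia, and Veeravalli [6] proved them for the adaptive choice of general binary experiments. Kazemi, Pensia, and Jog [7] showed nonasymptotically that sequential interaction saves at most a constant factor in the number of sensors. These results leave the ratio of the error probabilities undetermined, and so do not show whether the improvements seen numerically [8] persist or grow.

We answer both questions at the precision of [2], that is, within constant factors. Let $\gamma_{n,r}(\pi)$ be the least Bayes error probability attainable with $n$ sensors and $r$ rounds, where $\pi$ is the prior probability of $P$. Our main result (Theorem 3) states that, under a nondegeneracy assumption,
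$$\gamma_{n,r}(\pi)\asymp e^{-n\rho}\,[1+a(n^{1/r}-1)]^{-r/2}\tag{1.1}$$
uniformly in $n$ and $r$. To describe $a$, consider the cumulant generating functions of all quantized log-likelihood ratios. Their lower envelope has minimum $-\rho$, where it touches the function of the optimal quantizer. The number $a$ is the curvature of that function divided by the curvature of the envelope.

For finitely many observation values and a unique optimal quantizer, $a=1$, and feedback gains only a bounded factor. For nondegenerate models with a smooth positive density, $a>1$, and (1.1) has three consequences.

1. Each of the first few additional rounds is worth a factor $\sqrt a$, up to one overall constant.
2. Order $\log n$ rounds are necessary and sufficient to gain a power of $n$.
3. Unlimited feedback replaces $n^{-1/2}$ by $n^{-a/2}$. Order $\log^2n$ rounds are necessary and sufficient to match it within a constant factor.

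The lower bound in (1.1) allows different quantizers at all sensors and data-dependent round sizes. The upper bound uses predetermined round sizes and one quantizer per round.

We also determine how much $r$ rounds can achieve when nothing is assumed beyond mutual absolute continuity. For $r\le\sqrt n$, the error probability is at least of order $(cr/\sqrt n)^re^{-n\rho}$. For any $r$, it is at least of order $e^{-n\rho-C\sqrt n}$ (Theorem 1). A model with binary messages attains both bounds, apart from the constants $c$ and $C$ (Theorem 2). The case $r=1$ is the lower bound behind the main theorem of [2].

Our estimate for a single round combines exponential tilting with a normal approximation, as in [9] and [2]. The rounds are linked by comparing a dynamic program with explicit sub- and supersolutions, a standard method in stochastic control [10]. The closest phenomena we know of in the literature come from controlling the variance of a random walk. Such control changes the power of $n$ in local probability estimates [11], [12], and can improve second-order coding rates [13]. In (1.1) the variance is asymptotically fixed, and the gain comes from small changes of drift.

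Section II describes the model, and Section III analyzes one round. Arbitrary models are treated in Section IV and nondegenerate ones in Section V; these two sections can be read independently. Section VI lists open questions. Appendix A treats Gaussian observations, and Appendix B constructs the extremal example.

## II. GENERAL BACKGROUND

### A. Observational Model

The observations $Y_1,\dots,Y_n$ are i.i.d. with distribution $P$ under $H_0$ and $Q$ under $H_1$. The prior probability of $H_0$ is $\pi\in(0,1)$, and $m\ge2$ is fixed. The following is assumed throughout.

**Assumption 1:** $P$ and $Q$ are distinct and mutually absolutely continuous.

Write $X=\log(dP/dQ)$. A quantizer $g$ produces a message in $\{1,\dots,m\}$ with distribution $P_g$ or $Q_g$. On the common support of these distributions, put $X_g=\log(P_g/Q_g)$. A *likelihood ratio quantizer* (LRQ) partitions the real line into $m$ intervals, possibly empty, and reports which one contains $X$.

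### B. Systems with $r$ Rounds

At the start of a round, the fusion center uses all earlier messages to select some sensors that have not yet reported and to assign a quantizer to each. These sensors then report simultaneously. Every sensor reports once, and the decision is made after at most $r$ rounds. The feedback link is unrestricted. The infimum of the error probability over such systems is $\gamma_{n,r}(\pi)$. Thus $r=1$ is the parallel system, and $r=n$ is full feedback.

Randomization cannot reduce a Bayes risk, and the usual argument shows that LRQ's suffice. Indeed, fix the whole system except for one quantizer $g$ used after one history. The error probability is a constant plus $\sum_u[\alpha_uP_g(u)+\beta_uQ_g(u)]$. It is minimized by reporting the smallest $u$ that minimizes $\alpha_ue^X+\beta_u$, which is an LRQ up to relabeling. This replacement can be made successively for the finitely many quantizers in the system. From now on, $g$ ranges over LRQ's.

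### C. Cumulant Generating Functions and Their Envelope

For $s\in[0,1]$, define
$$\Lambda_g(s)=\log E_Q[e^{sX_g}],\qquad \psi(s)=\min_g\Lambda_g(s),\qquad \rho=-\inf_s\psi(s).$$
The minimum over $g$ is attained and equals the minimum over all quantizers [14]. Each $\Lambda_g$ is convex and vanishes at $0$ and $1$. Jensen's inequality gives
$$\log E_Q[e^{sX}]\le\psi(s)\le0 .$$
By Assumption 1, it follows that $0<\rho<\infty$ and that $\psi(s)\to0$ as $s\to0$ or $s\to1$. We will mostly work with $\lambda_g=\Lambda_g+\rho\ge0$.

### D. The Dynamic Program

A *round of size $M$* is a list $\mathbf g=(g_1,\dots,g_M)$ of LRQ's applied to independent observations. Put $S=X_{g_1}+\dots+X_{g_M}$ and
$$\mathcal E_{\mathbf g}f(x)=e^{M\rho}E_Q[f(x+S)].$$
Let $W_{0,k}(x)=e^x\wedge1$ for $k\ge0$, and let $W_{n,0}=\infty$ for $n\ge1$. For $n,k\ge1$, let
$$W_{n,k}(x)=\inf_{1\le M\le n}\ \inf_{\mathbf g\text{ of size }M}\mathcal E_{\mathbf g}W_{n-M,k-1}(x).\tag{2.1}$$
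The log-likelihood ratio of all the messages is the sum of the contributions $S$ of the rounds. Using the MAP decision rule and conditioning on the first round, we obtain
$$\gamma_{n,r}(\pi)=(1-\pi)\,e^{-n\rho}\,W_{n,r}\Big(\log\frac{\pi}{1-\pi}\Big).\tag{2.2}$$
In particular, a bound $W_{n,r}(x)\ge A(e^x\wedge1)$ gives $\gamma_{n,r}(\pi)\ge A[\pi\wedge(1-\pi)]e^{-n\rho}$. A bound $W_{n,r}(x)\le Ae^{sx}$ with $s\in[0,1]$ gives $\gamma_{n,r}(\pi)\le Ae^{-n\rho}$.

*Notation:* The symbols $\wedge$ and $\vee$ denote minimum and maximum. The positive constants $c$ and $C$ depend only on $P$, $Q$, and $m$, and may change from line to line. The relation $\asymp$ means that the ratio of the two sides lies between positive constants, which may also depend on $\pi$.

## III. A SINGLE ROUND: PRELIMINARIES

### A. Tilted Distributions

Let $\tilde E_s$ denote expectation when the message of each quantizer $g$ has the tilted distribution $Q_g(u)\exp\{sX_g(u)-\Lambda_g(s)\}$, independently across sensors. The first three cumulants of $X_g$ are then $\lambda_g'(s)$, $\lambda_g''(s)$, and $\lambda_g'''(s)$.

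These need not be bounded uniformly in $g$ near $s=0$ and $s=1$. In [2] this difficulty is met by conditioning. We instead modify $\lambda_g$ near the endpoints. Fix $\delta\in(0,1/2)$ with
$$\psi(\delta)\wedge\psi(1-\delta)\ge-\rho/4,$$
and put $J=[\delta,1-\delta]$. Let $\hat\lambda_g$ equal $\lambda_g$ on $J$, and extend it to $[0,1]$ along the tangents at the two ends of $J$. It is convex and differentiable, and $\hat\lambda_g\le\lambda_g$.

**Lemma 1:** There are constants $b$ and $c_0>0$ such that the following hold for every $g$.

i) For $s\in J$, each of $|\lambda_g'(s)|$, $\lambda_g''(s)$, $|\lambda_g'''(s)|$, and $\tilde E_s|X_g-\lambda_g'(s)|^3$ is at most $b$.

ii) $\hat\lambda_g\ge\rho/2$ on $[0,\delta]\cup[1-\delta,1]$.

iii) If $s\in J$ and $\lambda_g(s)\le\rho/4$, then $\lambda_g''(s)\ge c_0$.

*Proof:* For $s,u\in[0,1]$,
$$\tilde E_s[e^{(u-s)X_g}]=e^{\Lambda_g(u)-\Lambda_g(s)}\le e^\rho.\tag{3.1}$$
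Taking $u=s\pm\delta$ gives $\tilde E_s[e^{\delta|X_g|}]\le2e^\rho$ on $J$, which proves i).

Convexity gives $\Lambda_g'(\delta)\le-\Lambda_g(\delta)/(1-\delta)$. On $[0,\delta]$, the tangent to $\Lambda_g$ at $\delta$ is therefore at least $\Lambda_g(\delta)/(1-\delta)\ge-\rho/2$. The other end is symmetric, and ii) follows.

For iii), let $\xi=e^{(\delta-s)X_g}$. By (3.1), $\tilde E_s\xi\ge e^{\rho/2}$. Taking $u=\delta(1-s)/(1-\delta)$ in (3.1) gives $\tilde E_s[\xi^{1/(1-\delta)}]\le e^\rho$. If $p$ is the tilted probability of $\{\xi>e^{\rho/4}\}$, Hölder's inequality yields
$$e^{\rho/2}\le e^{\rho/4}+e^\rho p^\delta.$$
Hence $X_g<-\rho/4$ with tilted probability at least $c$. By symmetry the same is true of $X_g>\rho/4$, and this bounds the variance from below. ∎

For a round $\mathbf g$, write $L=\sum_i\lambda_{g_i}$ and $\hat L=\sum_i\hat\lambda_{g_i}$. Both are nonnegative. A change of measure gives
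$$\mathcal E_{\mathbf g}f(x)=e^{L(s)}\tilde E_s[e^{-sS}f(x+S)].\tag{3.2}$$

### B. Normal Approximations

Let $Z$ be a sum of $M$ independent centered variables whose second and third absolute moments are at most $b$. Suppose that its variance $\tau$ is at least $cM$, and let $Z^\circ$ be $\mathcal N(0,\tau)$. By the Berry–Esseen theorem [15, sect. XVI.5], the cdf's of $Z$ and $Z^\circ$ differ by at most $6bM\tau^{-3/2}$. If $f:\mathbb R\to[0,1]$ is unimodal, its upper level sets are intervals. Integrating over the levels gives
$$|Ef(Z)-Ef(Z^\circ)|\le CM^{-1/2}.\tag{3.3}$$
Since the number of rounds is unbounded, we need a relative error that is also small for short rounds.

**Lemma 2:** Let $w\ge1$, and let $B$ be a convex function on $\mathbb R$ with $B(z)=z^2/(2w)$ for $|z|\le w^{2/3}$. For $Z$ as above,
$$\big|(1+\tau/w)^{1/2}E[e^{-B(Z)}]-1\big|\le Cw^{-1/2}\Big(1\wedge\frac Mw\Big).$$

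*Proof:* Put $f=e^{-B}$ and $f_w(z)=e^{-z^2/(2w)}$. Then $Ef_w(Z^\circ)=(1+\tau/w)^{-1/2}$. By convexity, both functions are at most $\exp\{-|z|w^{-1/3}/2\}$ for $|z|\ge w^{2/3}$. Thus
$$\sup|f-f_w|\le Cw^{-3/2},\qquad \int|f-f_w|\le C.$$

If $M\ge w$, use (3.3) and the bound $\tau^{-1/2}$ on the density of $Z^\circ$. They give $|Ef(Z)-Ef_w(Z^\circ)|\le CM^{-1/2}$. The claim follows because $1+\tau/w\le CM/w$.

If $M<w$, replace the summands of $Z$ one at a time by centered Gaussian variables of the same variance (Lindeberg's method). Since $|f_w'''|\le Cw^{-3/2}$, Taylor's formula gives $|Ef_w(Z)-Ef_w(Z^\circ)|\le CMw^{-3/2}$. The claim follows from the bound on $\sup|f-f_w|$ and from $1+\tau/w\le C$. ∎

### C. An Identity for Chernoff Bounds

For a continuous convex function $F$ on a closed interval $I\subset[0,1]$, define
$$T_F(x)=\min_{u\in I}\exp\{ux+F(u)\}.$$
We will bound $W_{n,k}$ on both sides by multiples of such functions. The next lemma describes how a round acts on them.

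**Lemma 3:** Fix $x$ and a round $\mathbf g$ of size $M$. Let $s$ minimize $ux+F(u)+\hat L(u)$ over $u\in I$, let $\bar s$ be the point of $J$ nearest to $s$, and put $Z=S-L'(\bar s)$. There is a convex function $B\ge0$ such that
$$\mathcal E_{\mathbf g}T_F(x)=T_{F+\hat L}(x)\ \tilde E_{\bar s}\big[e^{(s-\bar s)Z-B(Z)}\big].\tag{3.4}$$
Moreover:

i) If $w>0$ and $F(u)-wu^2/2$ is convex, then $B(z)\le z^2/(2w)$ and
$$\mathcal E_{\mathbf g}T_F(x)\ge e^{-bM/(2w)}\,T_{F+\hat L}(x).$$

ii) If $[s-w^{-1/3},s+w^{-1/3}]\subset I$ and $F''=w$ on that interval, then $B(z)=z^2/(2w)$ for $|z|\le w^{2/3}$.

iii) If $I\subset J$, then $\mathcal E_{\mathbf g}T_F(x)\le T_{F+L}(x)$.

*Proof:* Put $y=x+L'(\bar s)=x+\hat L'(s)$. The first-order condition at $s$ shows that $s$ also minimizes the convex function $uy+F(u)$ on $I$. Define
$$\begin{aligned}B(z)&=\log T_F(y)+sz-\log T_F(y+z)\\&=\max_{u\in I}\big\{(s-u)z-[uy+F(u)-sy-F(s)]\big\}.\end{aligned}\tag{3.5}$$
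This function is convex and nonnegative. Apply (3.2) at $\bar s$, using $x+S=y+Z$ and $\hat L(s)=L(\bar s)+(s-\bar s)L'(\bar s)$. The result is (3.4).

In case i), the square bracket in (3.5) is at least $w(u-s)^2/2$, so $B(z)\le z^2/(2w)$. Since $Z$ has tilted mean zero and variance at most $bM$, Jensen's inequality gives the second assertion.

In case ii), the bracket equals $w(u-s)^2/2$ on the given interval. The concave maximization in (3.5) is then solved by $u=s-z/w$.

In case iii), $s=\bar s$, and the expectation in (3.4) is at most one. ∎

## IV. ARBITRARY MODELS

We first bound the value of $r$ rounds using Assumption 1 alone.

**Theorem 1:** For all $\pi$, $n$, and $1\le r\le\sqrt n$,
$$\gamma_{n,r}(\pi)\ge[\pi\wedge(1-\pi)]\Big(\frac{cr}{\sqrt n}\Big)^re^{-n\rho}.\tag{4.1}$$
For all $\pi$, $n$, and $r$,
$$\gamma_{n,r}(\pi)\ge[\pi\wedge(1-\pi)]\,e^{-n\rho-C\sqrt n}.\tag{4.2}$$

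*Proof:* Take $F(u)=-wu(1-u)/2$ on $[0,1]$, where $w\ge w_0$ and $w_0$ is a large constant. Then
$$e^{-w/8}(e^x\wedge1)\le T_F(x)\le e^x\wedge1.\tag{4.3}$$
We claim that, with $A=2b+1$, every round of size $M$ satisfies
$$\mathcal E_{\mathbf g}T_F\ge(1+AM/w)^{-1/2}\,T_F.\tag{4.4}$$

Fix $x$ and take $s$ as in Lemma 3, so that $T_{F+\hat L}(x)\ge e^{\hat L(s)}T_F(x)$. If $\hat L(s)\ge M\rho/8$ and $w_0\ge4b/\rho$, then (4.4) follows from Lemma 3 i).

Otherwise $s\in J$ by Lemma 1 ii), and at least half of the quantizers satisfy $\lambda_{g_i}(s)\le\rho/4$. Lemma 1 iii) gives $L''(s)\ge c_0M/2$. Put $\eta=1\wedge(M/w)$. For $w_0$ large, Lemmas 3 i) and 2 give
$$\tilde E_s[e^{-B(Z)}]\ge\tilde E_s[e^{-Z^2/(2w)}]\ge(1+bM/w)^{-1/2}(1-\eta/4).$$
Now $1-\eta/4\ge(1+\eta)^{-1/2}$ and $(1+bM/w)(1+\eta)\le1+AM/w$. This proves (4.4).

By (4.3), $W_{0,k}\ge T_F$. Induction in (2.1), using (4.4) and the concavity of the logarithm, yields
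$$W_{n,r}(x)\ge\Big(1+\frac{An}{rw}\Big)^{-r/2}T_F(x)\ge e^{-w/8}\Big(1+\frac{An}{rw}\Big)^{-r/2}(e^x\wedge1).$$
Taking $w=w_0r$ gives (4.1). Taking $w=w_0\sqrt n$ and using $1+t\le e^t$ gives (4.2). ∎

For fixed $r$, (4.1) allows each round to contribute its own factor $n^{-1/2}$. This does occur when the envelope $\psi$ is flat at its minimum.

**Theorem 2:** Suppose that $\psi=-\rho$ on an interval of positive length. Then, for all $\pi$ and $1\le r\le n$,
$$\gamma_{n,r}(\pi)\le\Big(\frac{Cr}{\sqrt n}\Big)^re^{-n\rho}.\tag{4.5}$$
Also, $\gamma_{n,n}(\pi)\le e^{-n\rho-c\sqrt n}$ for all large $n$. For $m=2$, there is such a model with a bounded log-likelihood ratio.

*Proof:* Write the interval as $[s_0-\theta_0,s_0+\theta_0]$. It lies in $J$ by Lemma 1 ii). Put $F(\theta)=-\log(\theta_0^2-\theta^2)$ and fix $M\ge1$. We show by induction that, for all $x$ and $|\theta|<\theta_0$,
$$W_{kM,k}(x)\le A_k\,e^{(s_0+\theta)x+kF(\theta)},\qquad A_k=C^k\sqrt{k!}\,M^{-k/2}.\tag{4.6}$$

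The case $k=0$ is immediate. For the inductive step, fix $\theta$ and put
$$s=s_0+\theta,\qquad \eta=\frac{\theta_0^2-\theta^2}{2\sqrt{k+1}}\le\frac{\theta_0-|\theta|}{2\sqrt{k+1}}.$$
On $[\theta-\eta,\theta+\eta]$ we have $F''\le8(\theta_0-|\theta|)^{-2}$. Hence
$$kF(\theta\pm\eta)\le kF(\theta)\pm k\eta F'(\theta)+1.$$
Apply (4.6) at both points $\theta\pm\eta$ and keep the smaller bound. For all $y$,
$$W_{kM,k}(y)\le eA_k\exp\{sy+kF(\theta)-\eta|y+kF'(\theta)|\}.$$

Use a round of $M$ copies of a quantizer with $\lambda_g(s)=0$. By (3.2),
$$W_{(k+1)M,k+1}(x)\le eA_k\,e^{sx+kF(\theta)}\,\tilde E_s\big[e^{-\eta|x+S+kF'(\theta)|}\big].$$
By Lemma 1 and (3.3), the expectation is at most $C/(\eta\sqrt M)$. Since $1/\eta=2\sqrt{k+1}\,e^{F(\theta)}$, the induction is complete.

Take $k=r$, $\theta=0$, and $M=\lfloor n/r\rfloor\ge n/(2r)$. Give the fewer than $r$ unused sensors constant quantizers, which multiplies the bound on $W$ by at most $e^{r\rho}$. This proves (4.5). With $C\ge1$ as in (4.5), the choice $r=\lfloor\sqrt n/(eC)\rfloor$ proves the second assertion. The model is constructed in Appendix B. ∎

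## V. NONDEGENERATE MODELS: MAIN RESULT

We now consider an envelope with a single quadratic minimum. We also require nearly optimal quantizers to have nearly the same tilted variance.

**Assumption 2:** There are $s^*\in(0,1)$, $v>0$, and $\sigma^2>0$ such that:

i) $s^*$ is the only minimizer of $\psi$, and $\psi(s^*+\theta)=-\rho+v\theta^2/2+O(|\theta|^3)$ as $\theta\to0$;

ii) $|\lambda_g''(s)-\sigma^2|\le C\sqrt{\lambda_g(s)}$ for all LRQ's $g$ and all $s$ in a neighborhood of $s^*$.

Define
$$a=\sigma^2/v.$$
If $\lambda_g(s^*)=0$, then $\lambda_g'(s^*)=0$ and $\lambda_g''(s^*)=\sigma^2$. Since $\psi\le\Lambda_g$, it follows that $a\ge1$. Sufficient conditions for Assumption 2 are given after the proof of the theorem.

**Theorem 3:** Under Assumptions 1 and 2, for all $\pi\in(0,1)$ and all $n,r\ge1$,
$$c\,[\pi\wedge(1-\pi)]\ \le\ \gamma_{n,r}(\pi)\,e^{n\rho}\,[1+a(n^{1/r}-1)]^{r/2}\ \le\ C.\tag{5.1}$$
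The upper bound is attained by a system in which the round sizes are predetermined and all sensors in a round use the same LRQ.

*Proof:* Write $\theta=s-s^*$ and $I_N=\{s:|\theta|\le N^{-1/4}\}$. The index $N$ will be the number of sensors yet to report plus a large constant $N_0\ge2$. The constants in Steps 1–3 and 5 do not depend on $N_0$. By Lemma 1 ii), $s^*$ is interior to $J$, so we may assume $I_{N_0}\subset J$.

For $u\ge0$, put
$$h(u)=\log[1+a(e^u-1)].$$
Then $h(0)=0$, $1\le h'\le a$, and $h''=-h'(h'-1)\in[-a^2,0]$. Also,
$$\log(1+aM/N)=h\Big(\log\frac{N+M}{N}\Big).\tag{5.2}$$
Approximation errors will be measured by the telescoping quantity
$$d(N,M)=N^{-1/4}-(N+M)^{-1/4}\ \ge\ \tfrac17N^{-1/4}\Big(1\wedge\frac MN\Big).$$

**Step 1. A Nearly Optimal Round:** In the setting of Lemma 3, suppose that $I_N\subset I$, that $F''$ equals a constant $w$ on $I_N$, and that
$$|w-vN|\le CN^{3/4},\qquad|\theta|\le CN^{-1/3},\qquad|L''(s)-M\sigma^2|\le CMN^{-1/3}.\tag{5.3}$$
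For $N\ge N_0$, the interval $[s-w^{-1/3},s+w^{-1/3}]$ lies in $I_N$. Thus $s=\bar s$, and Lemmas 3 ii) and 2 apply with $\tau=L''(s)\ge M\sigma^2/2$.

Since $\tau/w=(aM/N)(1+O(N^{-1/4}))$, we have
$$\log(1+\tau/w)=\log(1+aM/N)+O(d(N,M)).$$
The error in Lemma 2 is also $O(d(N,M))$. Therefore, uniformly in $M\ge1$,
$$\mathcal E_{\mathbf g}T_F(x)=(1+aM/N)^{-1/2}\,e^{O(d(N,M))}\,T_{F+\hat L}(x).\tag{5.4}$$

**Step 2. Minorants of the Envelope:** Let $\varphi=\inf_g\hat\lambda_g$. On $J$ this function equals $\psi+\rho$, which is continuous there by Lemma 1 i). Outside $J$ it is at least $\rho/2$. By Assumption 2 i), there is $\epsilon\in(0,v/2)$ such that $\varphi(s)\ge2\epsilon\theta^2$ on $[0,1]$. Also $\varphi(s)\ge v\theta^2/2-C|\theta|^3$ on $[0,1]$. Hence, for some $C_1$,
$$\varphi(s)-\epsilon|\theta|^3-\frac{\epsilon\theta^2}{2}\ \ge\ \frac{\theta^2}{2}\big[\epsilon\vee(v-\epsilon-2C_1|\theta|)\big].\tag{5.5}$$

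For $k\ge N_0$, put $\kappa=k^{-1/4}$. Let $H_k(\theta)$ equal $\theta^2/2$ for $|\theta|\le\kappa$, and $\kappa|\theta|-\kappa^2/2$ otherwise. With $D=4C_1v/\epsilon$, define
$$\varphi_k(s)=\epsilon\theta^2/2+(v-\epsilon-D\kappa)H_k(\theta).$$
The coefficient of the convex function $H_k$ is positive for $N_0$ large.

If $|\theta|\le2v\kappa/\epsilon$, then $D\kappa\ge2C_1|\theta|$ and $H_k(\theta)\le\theta^2/2$. Otherwise $vH_k(\theta)\le v\kappa|\theta|\le\epsilon\theta^2/2$. In either case, (5.5) gives
$$\varphi_k(s)\le\varphi(s)-\epsilon|\theta|^3.\tag{5.6}$$

For $N\ge N_0$, define on $[0,1]$
$$F_N^-=N_0\varphi_{N_0}+\sum_{k=N_0+1}^N\varphi_k.$$
This function is nonnegative, and $F_N^-(s)-\epsilon Ns^2/2$ is convex. On $I_N$, its second derivative is a constant within $2DN^{3/4}$ of $vN$.

**Step 3. A Lower Bound for Every Round:** We claim that, for $N\ge N_0$ and every round of size $M$,
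$$\mathcal E_{\mathbf g}T_{F_N^-}\ \ge\ (1+aM/N)^{-1/2}\,e^{-C_2d(N,M)}\,T_{F_{N+M}^-}.\tag{5.7}$$
Fix $x$, take $s$ as in Lemma 3 with $F=F_N^-$, and put
$$\Delta=F_N^-(s)+\hat L(s)-F_{N+M}^-(s).$$
Then $T_{F_N^-+\hat L}(x)\ge e^\Delta T_{F_{N+M}^-}(x)$. By (5.6),
$$\Delta\ge[\hat L(s)-M\varphi(s)]+\epsilon M|\theta|^3,\tag{5.8}$$
and both terms on the right are nonnegative.

If $\Delta\ge bM/(2\epsilon N)$, then Lemma 3 i) with $w=\epsilon N$ proves (5.7).

Otherwise (5.8) gives $|\theta|\le CN^{-1/3}$. Thus $s\in J$, and
$$L(s)\le M\varphi(s)+CM/N\le CMN^{-2/3}.$$
Assumption 2 ii) and the Cauchy–Schwarz inequality yield
$$|L''(s)-M\sigma^2|\le C\sqrt{ML(s)}\le CMN^{-1/3}.$$
So (5.3) holds, and (5.7) follows from (5.4) and $\Delta\ge0$.

**Step 4. The Converse:** Put $\ell_n=\log(1+n/N_0)$. We show by induction on $n$ that, for all $k\ge1$,
$$W_{n,k}\ge c\exp\Big\{-\frac k2h(\ell_n/k)+C_2(N_0+n)^{-1/4}\Big\}\,T_{F^-_{N_0+n}}.\tag{5.9}$$
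Since $F^-_{N_0}$ is bounded, $T_{F^-_{N_0}}(x)\le C(e^x\wedge1)$. Thus $c$ can be chosen so that (5.9) holds for $n=0$.

For $n\ge1$, consider a first round of size $M$ in (2.1), and apply (5.7) with $N=N_0+n-M$. If $M<n$, we may assume $k\ge2$. In view of (5.2), the inductive step then reduces to
$$h(\ell_n-\ell_{n-M})+(k-1)\,h\Big(\frac{\ell_{n-M}}{k-1}\Big)\le k\,h(\ell_n/k).$$
If $M=n$, it reduces to $h(\ell_n)\le kh(\ell_n/k)$. Both inequalities follow from concavity and $h(0)=0$. As they hold for every $M$, data-dependent round sizes are covered.

Finally, $T_{F_N^-}(x)\ge e^x\wedge1$ because $F_N^-\ge0$. Since $|\ell_n-\log n|\le\log N_0$ and $h'\le a$,
$$\big|r\,h(\ell_n/r)-r\log[1+a(n^{1/r}-1)]\big|\le a\log N_0.\tag{5.10}$$
The lower bound in (5.1) follows from (5.9) and (2.2).

**Step 5. Choice of Quantizers:** By Assumption 2, for each small $\theta$ there is an LRQ $g_\theta$ such that
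$$\lambda_{g_\theta}(s^*+\theta)\le\frac{v\theta^2}{2}+C_3|\theta|^3,\qquad|\lambda_{g_\theta}''(s^*+\theta)-\sigma^2|\le C_3|\theta|.\tag{5.11}$$
The rest of the proof uses Assumption 2 only through (5.11) and $0<v\le\sigma^2$.

On the interval $I_N$, define
$$F_N^+(s)=\frac{w_N\theta^2}{2},\qquad w_N=\sum_{k=1}^N\big[v+2(C_3+1)k^{-1/4}\big].$$
Given $x$, $N\ge N_0$, and $M\ge1$, let $s_1=s^*+\theta_1$ attain the minimum defining $T_{F_{N+M}^+}(x)$. Explicitly, $\theta_1$ is $-x/w_{N+M}$ truncated at $\pm(N+M)^{-1/4}$. Let $\mathbf g$ consist of $M$ copies of $g_{\theta_1}$. We claim that
$$\mathcal E_{\mathbf g}T_{F_N^+}(x)\le(1+aM/N)^{-1/2}\,e^{Cd(N,M)}\,T_{F_{N+M}^+}(x).\tag{5.12}$$

Since $k^{-1/4}\ge|\theta_1|$ for $k\le N+M$, (5.11) gives
$$F_N^+(s_1)+L(s_1)\le F_{N+M}^+(s_1)-M|\theta_1|^3.$$
By (5.11) and Lemma 1 i), $L''\ge M\sigma^2/2$ on $I_N$. Let $s$ minimize $ux+F_N^+(u)+L(u)$ on $I_N$. Comparing $s$ with $s_1\in I_N$ and using strong convexity, we get
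$$T_{F_N^++L}(x)\le e^{-\Delta}\,T_{F_{N+M}^+}(x),\qquad\Delta=M\Big[|\theta_1|^3+\frac{\sigma^2}{4}(s-s_1)^2\Big].$$

If $\Delta\ge aM/(2N)$, then $e^{-\Delta}\le(1+aM/N)^{-1/2}$, and Lemma 3 iii) proves (5.12).

Otherwise $|\theta_1|\le CN^{-1/3}$ and $|s-s_1|\le CN^{-1/2}$. Then (5.3) holds, by (5.11) and Lemma 1 i), and (5.12) follows from (5.4).

**Step 6. Choice of Round Sizes:** Put $u=\ell_n/r$, and let $N_j=\lceil N_0e^{ju}\rceil$ for $0\le j\le r$. Thus $N_r=N_0+n$. Use rounds of sizes $N_j-N_{j-1}$ in the order $j=r,\dots,1$, omitting empty ones. Choose the quantizers as in Step 5, with $x$ equal to the current posterior log-odds.

Put $u_j=\log(N_j/N_{j-1})$. Since $e^x\wedge1\le T_{F_N^+}(x)\le e^{s^*x}$, iterating (5.12) gives
$$W_{n,r}(x)\le Ce^{s^*x}\exp\Big\{-\frac12\sum_{j=1}^rh(u_j)\Big\}.\tag{5.13}$$

It remains to control the rounding. From $\sum_ju_j=ru$ and $h''\ge-a^2$,
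$$\sum_jh(u_j)\ge rh(u)-\frac{a^2}{2}\sum_j(u_j-u)^2.$$
Let $e_j=\log(N_j/N_0)-ju$. Then $u_j-u=e_j-e_{j-1}$ and
$$0\le e_j\le e^{-ju}/N_0\le2/N_j.$$
The indices with $u_j>u$ correspond to distinct integers $N_j\ge2$, so their contribution to $\sum_j(u_j-u)^2$ is at most $4\sum_{k\ge2}k^{-2}\le4$. Each other index contributes at most $(u\wedge1)e^{-(j-1)u}$, for a total of at most $2$.

Hence $\sum_jh(u_j)\ge rh(u)-3a^2$. Together with (5.10) and (5.13), this proves the upper bound. ∎

The gain from feedback, $\Gamma_{n,r}=\gamma_{n,1}(\pi)/\gamma_{n,r}(\pi)$, can now be read off.

**Corollary 1:** Under Assumptions 1 and 2,
$$\Gamma_{n,r}\asymp[a-(a-1)n^{-1/r}]^{r/2}.$$
If $a>1$, the following hold as $n\to\infty$.

i) $\Gamma_{n,r}=O(a^{r/2})$ for all $r$, and $\Gamma_{n,r}\asymp a^{r/2}$ for $r\le\log n/\log\log n$.

ii) If $r=\lceil\beta\log n\rceil$ with $\beta>0$ fixed, then $\Gamma_{n,r}\asymp n^{\kappa(\beta)}$, where
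$$\kappa(\beta)=\frac\beta2\log\big[a-(a-1)e^{-1/\beta}\big]>0.$$

iii) $\gamma_{n,n}(\pi)\asymp n^{-a/2}e^{-n\rho}$. The ratio $\gamma_{n,r_n}(\pi)/\gamma_{n,n}(\pi)$ is bounded if and only if $\liminf r_n/\log^2n>0$.

*Proof:* The first formula follows from (5.1). Part i) holds because $rn^{-1/r}$ is bounded in the stated range.

Put $u=(\log n)/r$. The derivative of $rh(u)$ with respect to $r$ is $h(u)-uh'(u)\in[0,\log a]$. Rounding $r$ therefore changes only a constant factor, which proves ii).

For iii), (5.1) gives
$$\log\big[\gamma_{n,r}(\pi)\,n^{a/2}e^{n\rho}\big]=\frac r2[au-h(u)]+O(1).$$
When $a>1$, we have $au-h(u)\asymp u\wedge u^2$. The first term on the right is thus of order $(\log n)\wedge(\log^2n/r)$. ∎

We turn to the scope of Assumption 2. Suppose first that the observation space is finite and that, up to relabeling, only one pair $(P_g,Q_g)$ attains $\rho$. The other LRQ's are finite in number, and their functions $\lambda_g$ are bounded away from zero. Assumption 2 then holds with $v=\sigma^2$, and $\Gamma_{n,r}$ is bounded in both $n$ and $r$. Thresholds that can be moved continuously lead to the opposite conclusion.

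**Theorem 4:** Suppose that $X$ has, under $Q$, a density $f$ that is positive and twice continuously differentiable on an open interval of probability one. Write $\Lambda(s,t)$ for $\Lambda_g(s)$ when $g$ has thresholds $t=(t_1<\dots<t_{m-1})$ in that interval. Then $\Lambda$ attains the minimum $-\rho$, and the following hold.

i) If the minimizer is unique and the Hessian there is positive definite, then Assumption 2 holds, and
$$\frac1a=1-\frac{\Lambda_{st}\Lambda_{tt}^{-1}\Lambda_{ts}}{\Lambda_{ss}}<1.\tag{5.14}$$
The subscripts denote blocks of that Hessian.

ii) Without these two conditions, the upper bound in (5.1) still holds with some $a>1$. In particular, $\Gamma_{n,n}$ grows at least as fast as a positive power of $n$.

*Proof:* Allow the thresholds to coincide and to reach the ends of the interval, finite or not. They then range over a compact set, on which $\Lambda$ is jointly continuous for $s\in J$. So the minimum is attained at some $(s^*,t^*)$, with $s^*$ interior to $J$.

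No cell of $t^*$ is null. Otherwise we could split another cell into two intervals of positive probability, and this would strictly decrease $\Lambda$ by Hölder's inequality. Thus $(s^*,t^*)$ is an interior critical point, and $\Lambda$ is of class $C^3$ near it.

Let $x_j$ be the value of $X_g$ on the $j$th cell, so that $x_j<t_j<x_{j+1}$. Differentiating $e^\Lambda=\sum_uP_g(u)^sQ_g(u)^{1-s}$ gives
$$\frac{\partial e^\Lambda}{\partial t_j}=s(1-s)f(t_j)\int_{x_j}^{x_{j+1}}e^{sx}(e^{t_j-x}-1)\,dx.$$
The integral vanishes at $(s^*,t^*)$. At that point, therefore,
$$e^\Lambda\Lambda_{st_j}=s(1-s)f(t_j)\int_{x_j}^{x_{j+1}}(x-t_j)\,e^{sx}(e^{t_j-x}-1)\,dx<0.\tag{5.15}$$

In case i), compactness and the implicit function theorem show that, for $s$ near $s^*$, the minimizing thresholds form a $C^2$ curve $t(s)$. Since $\psi'(s)=\Lambda_s(s,t(s))$, the function $\psi$ is $C^3$ near $s^*$, with
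$$v=\psi''(s^*)=\Lambda_{ss}-\Lambda_{st}\Lambda_{tt}^{-1}\Lambda_{ts}>0.$$
Near $(s^*,t^*)$, the function $\Lambda_{ss}$ is Lipschitz, and $\Lambda+\rho$ is at least a constant times the squared distance to that point. Away from it, for $s\in J$, $\Lambda+\rho$ is bounded below by a positive constant and $\Lambda_{ss}\le b$. Thus Assumption 2 holds with $\sigma^2=\Lambda_{ss}(s^*,t^*)$. The strict inequality in (5.14) follows from (5.15).

In case ii), obtain $g_\theta$ from $t^*$ by adding $\eta\theta$ to the first threshold. Taylor's formula gives (5.11) with $\sigma^2=\Lambda_{ss}$ and
$$v=\Lambda_{ss}+2\eta\Lambda_{st_1}+\eta^2\Lambda_{t_1t_1}.$$
By (5.15), $0<v<\sigma^2$ for small $\eta>0$, so Steps 1, 5, and 6 apply. The assertion about $\Gamma_{n,n}$ follows on comparing with (4.1) at $r=1$. ∎

Part ii) covers a signal in Gaussian noise for every $m$. For $m=2$, the conditions of part i) are verified in Appendix A, with the following result. Let $G$ be the standard normal cdf.

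**Theorem 5:** Let $P=\mathcal N(\mu,1)$ and $Q=\mathcal N(-\mu,1)$ with $\mu>0$, and let $m=2$. Then Assumption 2 holds, and
$$\frac1a=1-\frac{\nu}{\mu-\nu}\Big(\coth y-\frac1y\Big)^2,\qquad y=\frac12\log\frac{G(\mu)}{G(-\mu)},\qquad\nu=G'(\mu)\sinh2y.\tag{5.16}$$

For $\mu=1,2,3$, the values of $a$ are approximately $1.13$, $1.58$, and $2.44$. As $\mu\to\infty$, we have $y\to\infty$ and $\nu/\mu\to1/2$, so $a\to\infty$. The power of $n$ gained by feedback can thus be arbitrarily large within the Gaussian family.

## VI. CONCLUDING REMARKS

The value of feedback is governed by the shape of $\psi$ near its minimum. Under Assumption 2, an envelope as curved as the optimal $\Lambda_g$ allows only a bounded gain, while a flatter one allows a power of $n$. An envelope with a flat bottom allows a gain of $e^{c\sqrt n}$, and no model allows more than $e^{C\sqrt n}$. Theorem 3 also shows that, for nondegenerate models, the conclusion of [2] persists under feedback. Using one quantizer per round costs a bounded factor in total, however many rounds there are.

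The proofs of Theorems 1 and 3 use little about quantizers. They apply to any family of mutually absolutely continuous pairs $(P_g,Q_g)$ on a finite alphabet, provided that $0<\rho<\infty$, the minimum defining $\psi$ is attained, and $\psi$ tends to zero at both endpoints. Under these conditions, with Assumption 2 added for Theorem 3, they refine the Chernoff-exponent results of [5] and [6].

Several questions remain open. We have not determined whether $n^{a/2}e^{n\rho}\gamma_{n,n}(\pi)$ converges for smooth nondegenerate models. Nor have we found the exact order for models that satisfy neither Assumption 2 nor the hypothesis of Theorem 2. It would also be useful to know how much of the gain survives when each feedback message is limited to a fixed number of bits.

## APPENDIX A
## PROOF OF THEOREM 5

Define
$$y(z)=\frac12\log\frac{G(z)}{G(-z)},\qquad A(z)=\log\cosh y(z).$$
Then $\tanh y=2G-1$, $y'=2G'\cosh^2y$, and
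$$A'=y'\tanh y=G'\sinh2y.\tag{A.1}$$
The function $R=A'/y$, extended continuously at zero, is even and positive.

**Lemma 4:** $R$ is nonincreasing on $(0,\infty)$.

*Proof:* Use the variable $u=\tanh y\in(0,1)$, and denote derivatives in $u$ by dots. Write $R=I/K$, where $I=G'(z)$ and $K=y/\sinh2y$. Then $\dot I=-z/2$ and $\ddot I=-1/(4I)$. Also,
$$K=\frac{(1-u^2)\operatorname{artanh}u}{2u}=\frac12-\sum_{k\ge1}\frac{u^{2k}}{4k^2-1},\qquad-\ddot K=\sum_{j\ge0}\frac{2j+2}{2j+3}\,u^{2j}.$$
The coefficients of the last series increase, and $\sum_{k\ge1}(4k^2-1)^{-1}=1/2$. Hence $-K\ddot K$ has positive coefficients as a series in $u^2$, and so it is positive and increasing.

Let $V=\dot IK-I\dot K=K^2\dot R$. It vanishes at $u=0$. It also tends to zero as $u\to1$, because $y\sim z^2/4$ and $\dot K=O(y)$. Furthermore,
$$\dot V=R^{-1}\big[R^2(-K\ddot K)-1/4\big].$$
Suppose that $V>0$ on some maximal open interval. There $R$ increases, and so does the bracket. Thus $\dot V$ can change sign only from negative to positive. This is impossible for a positive function that tends to zero at both ends of the interval. Hence $V\le0$. ∎

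*Uniqueness:* Consider the quantizer that compares $Y$ with $-t$, and put $y_\pm=y(t\pm\mu)$. This is a linear reparametrization of the threshold on $X=2\mu Y$, and it does not affect (5.14). We have
$$\Lambda(s,t)=\log\cosh\big(sy_++(1-s)y_-\big)-sA(t+\mu)-(1-s)A(t-\mu).\tag{A.2}$$
Let $\rho(t)=-\min_s\Lambda(s,t)$, and let $\eta(t)$ be the value of $sy_++(1-s)y_-$ at the minimizing $s$. Define
$$D(\eta,\xi)=\log\cosh\xi-\log\cosh\eta-(\xi-\eta)\tanh\eta.$$
The first-order condition in $s$ gives $D(\eta(t),y_+)=D(\eta(t),y_-)=\rho(t)$.

For $\alpha>0$ and any $\eta$, let $\xi_-<\eta<\xi_+$ be the two solutions of $D(\eta,\xi)=\alpha$. Define $z_\pm$ by $y(z_\pm)=\xi_\pm$, and put $\omega(\eta,\alpha)=z_+-z_-$. This width is even in $\eta$ and strictly increasing in $\alpha$. Implicit differentiation and (A.1) give
$$\frac{\partial z_\pm}{\partial\eta}=\frac{\exp\{k(\xi_\pm)-k(\xi_\pm-\eta)\}}{R(z_\pm)\cosh\eta},\qquad k(\xi)=\log\frac{\sinh\xi}{\xi}.$$

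Let $\eta>0$. The function $k$ is strictly convex, being the cumulant generating function of the uniform distribution on $[-1,1]$. The numerator is therefore larger at $\xi_+$ than at $\xi_-$. Moreover,
$$D(\eta,-\xi_+)=\alpha+2\xi_+\tanh\eta>\alpha,$$
so $|\xi_-|<\xi_+$. Lemma 4 then gives $R(z_+)\le R(z_-)$. It follows that $\partial\omega/\partial\eta>0$.

If $t\ne0$, then $y_-\ne-y_+$, and so $\eta(t)\ne0$. Consequently,
$$\omega(0,\rho(t))<\omega(\eta(t),\rho(t))=2\mu=\omega(0,\rho(0)).$$
Thus $\rho(t)<\rho(0)$, and $(s,t)=(1/2,0)$ is the unique minimizer of $\Lambda$.

*The Hessian:* Evaluate $y$, $A$, and their derivatives at $\mu$. Expanding (A.2) about $(1/2,0)$ gives
$$\Lambda_{ss}=4y^2,\qquad\Lambda_{st}=2(yy'-A'),\qquad\Lambda_{tt}=y'^2-A''.$$
One quarter of the determinant equals
$$y(A'y'-yA'')+A'(yy'-A').$$
The first term is nonnegative by Lemma 4. The second is positive because $y>\tanh y$. So the Hessian is positive definite, and Theorem 4 i) applies.

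Differentiating (A.1) gives $A''=y'^2+A'^2-\mu A'$. Since $A'=\nu$, we obtain $\Lambda_{tt}=\nu(\mu-\nu)$ and $\Lambda_{st}=2\nu(y\coth y-1)$. Substitution in (5.14) yields (5.16). ∎

## APPENDIX B
## A MODEL WITH A FLAT ENVELOPE

Let $m=2$. For $(p,q)\in[0,1]^2$ and $s\in(0,1)$, put
$$\Phi_{p,q}(s)=p^sq^{1-s}+(1-p)^s(1-q)^{1-s},\qquad\rho(p,q)=-\log\inf_s\Phi_{p,q}(s).$$
We construct a model whose operating characteristic follows a level curve of $\rho(p,q)$.

Since $\Phi_{1-q,1-p}(1-s)=\Phi_{p,q}(s)$, we may define
$$\rho_0=\rho(1/2,1/10)=\rho(9/10,1/2).$$
For $0<q<p<1$, $\Phi_{p,q}(s)$ is strictly decreasing in $p$. As $p$ increases from $q$ to $1$, $\rho(p,q)$ therefore increases strictly and continuously from $0$ to $-\log q$. In particular, $\rho_0<\log2$. For each $q\in[1/10,1/2]$, there is thus a unique $p(q)\in(q,1)$ with $\rho(p(q),q)=\rho_0$.

Both $p(q)$ and the unique minimizer $s(q)$ of $\Phi_{p(q),q}$ are continuous in $q$. By symmetry, $s(1/2)=1-s(1/10)$. Also,
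$$\Phi_{1/2,1/10}'(1/2)=\frac1{\sqrt{20}}\log\frac{625}{729}\ne0,$$
so $s(1/10)\ne1/2$. Hence the values $s(q)$ cover an interval of positive length.

Now consider
$$\mathcal C=\{(p,q):\Phi_{p,q}(s)\ge e^{-\rho_0}\text{ for all }s\in(0,1)\}.$$
This set is convex, because $\Phi_{p,q}(s)$ is concave in $(p,q)$. It is invariant under $(p,q)\mapsto(1-p,1-q)$. It contains $(0,0)$, $(1,1)$, and the compact arc $\{(p(q),q)\}$.

For $q\in[0,1]$, let $H(q)$ be the largest $p$ such that $(p,q)$ lies in the convex hull of this arc and these two points. Then $H$ is concave and $(H(q),q)\in\mathcal C$. With $\epsilon=1-\max_qp(q)>0$,
$$q\le H(q)\le10q\wedge[1-\epsilon(1-q)].$$
Thus $H$ is a cdf on $[0,1]$ whose density lies between $\epsilon$ and $10$. Let $P$ have cdf $H$, and let $Q$ be uniform on $[0,1]$. Assumption 1 holds, and $X$ is bounded.

Since $H'$ is nonincreasing, every set $E$ with $Q(E)=q$ satisfies
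$$1-H(1-q)\le P(E)\le H(q).$$
By the symmetry and convexity of $\mathcal C$, we have $(P(E),Q(E))\in\mathcal C$. Hence $\psi\ge-\rho_0$.

Conversely, for $q\in[1/10,1/2]$, the set $E=[0,q]$ has $P(E)=H(q)\ge p(q)$. Since $\Phi_{p,q}(s)$ decreases in $p$, this gives $\psi(s(q))\le-\rho_0$. Therefore $\rho=\rho_0$, and $\psi=-\rho$ on an interval of positive length. ∎
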